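\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\refop}{\operatorname{ref}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Polynomial Bounds for Exact Termination of the\\ Douglas--Rachford Algorithm Without Polyhedrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds show that the Douglas--Rachford algorithm and ADMM reach accuracy $\varepsilon$ on a strictly feasible convex system in a number of steps proportional to $\log(1/\varepsilon)$. We show that the dependence on $\varepsilon$ can be removed. Consider finding a point of a closed convex set $B$ that satisfies $d$ linear equations. Suppose that some solution is the center of a ball of radius $r$ in $B$ and lies within distance $\kappa r$ of the starting point. We prove that the unmodified algorithm stops at an exact solution after at most $\kappa^{O(1)}\,d\log^2(2d)$ steps. The bound depends neither on the ambient dimension nor on the shape of $B$. In particular, it covers strictly feasible semidefinite systems. We also construct instances that require $\Omega(d\kappa^2)$ steps, so the dependence on $d$ is optimal up to logarithmic factors. If the equations are replaced by linear inequalities, the algorithm still terminates, and the same bound holds once the iterates are near their limit. If both sets are curved, termination can fail, even for two discs in the plane.
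\end{abstract}

\section{Introduction.}

Many splitting methods in optimization are fixed-point iterations $z_{k+1}=F(z_k)$ of an averaged operator $F:\R^n\to\R^n$. Their speed is usually studied through an \emph{error bound}
\begin{equation}\label{eq:EB}
\dist(z,\mathcal F_F)\le K_F\,\|z-F(z)\|,
\end{equation}
where $\mathcal F_F$ is the set of fixed points. Van Treek, Pe\~na, Vera and Zuluaga~\cite{vTPVZ} show that a local error bound is equivalent to a uniform local contraction of the distance to $\mathcal F_F$. For a $\frac12$-averaged operator, the best one-step factor lies between $1-1/K_F$ and $(1-1/K_F^2)^{1/2}$, where $K_F$ is the best constant in~\eqref{eq:EB}. They use this to seek guarantees for the Douglas--Rachford (DR) algorithm and the alternating direction method of multipliers (ADMM) that depend on as little of the problem data as possible.

These bounds are sharp for a single step, but a whole trajectory can do much better. We study this gap for the problem of finding a point in $C:=A\cap B$, where $A,B\subseteq\R^n$ are closed and convex. Let $\Pi_A$ be the projection onto $A$ and let $\refop_A:=2\Pi_A-I$. The DR algorithm~\cite{LM} iterates
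\begin{equation}\label{eq:DR}
F:=\tfrac12\,(I+\refop_B\refop_A).
\end{equation}

\begin{example}[A line and a half-plane]\label{ex:line}
Let $m\ge3$, $\theta=\pi/m$, $A=\R\times\{0\}$, $B=\{x: x_1\sin\theta+x_2\cos\theta\le0\}$ and $z_0=(1,0)$. Then
\[
z_k=(\cos\theta)^k\,(\cos k\theta,\,-\sin k\theta)\qquad\text{for }k=0,\dots,m.
\]
This is the averaged rotation that attains the upper bound in~\cite[Ex.~4]{vTPVZ}. By homogeneity, the contraction factor $\cos\theta$ occurs arbitrarily close to $C$. Nevertheless $z_m\in C$, and the iteration stops there.
\end{example}

We ask whether such exact termination is the rule, and how long it takes. Throughout we assume Slater's condition $A\cap\inte B\neq\emptyset$, in the following quantitative form: there are $s\in A$, $r>0$ and $\kappa\ge2$ such that
\begin{equation}\label{eq:S}
\{x:\|x-s\|\le r\}\subseteq B\qquad\text{and}\qquad\|z_0-s\|\le\kappa r. \tag{S}
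\end{equation}
The algorithm is not given $s$, $r$ or $\kappa$. Projections are exact, logarithms are natural, and all implied constants are absolute unless stated otherwise.

\subsection*{Contributions.}

Our main result (Theorem~\ref{thm:main}) concerns an affine subspace $A$ of codimension $d$ and an arbitrary closed convex set $B$. Under~\eqref{eq:S}, the DR algorithm reaches a point of $C$, and stays there, after at most
\[
N(d,\kappa)=O\big(d\,\kappa^{18}\log\kappa\,\log^2(d\kappa)\big)
\]
steps. The bound contains no accuracy parameter, Hoffman constant, number of faces or curvature, and it does not depend on $n$. It applies to ADMM for semidefinite feasibility, and to the product-space method for finitely many convex sets (Corollaries~\ref{cor:sdp} and~\ref{cor:many}).

We complement it with instances that need $\lfloor d/4\rfloor\lfloor\kappa^2/2\rfloor$ steps (Theorem~\ref{thm:lower}). Thus the worst-case termination time is linear in $d$ up to logarithmic factors, and its exponent in $\kappa$ lies between $2$ and $18$. When $A$ is a polyhedron, the algorithm terminates at most $N(d,\kappa)$ steps after it enters a neighborhood of its limit, where $d$ is the rank of the constraints (Theorem~\ref{thm:poly}). For two discs it need not terminate (Proposition~\ref{prop:discs}).

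The closest earlier work is qualitative. Spingarn~\cite{Spingarn} proved finite termination of the product-space method for half-spaces with a common interior point. Bauschke, Dao, Noll and Phan~\cite{BDNP} proved it under Slater's condition for an affine subspace and a locally polyhedral set, and for a horizontal hyperplane and an epigraph. Bauschke and Dao~\cite{BD} treated further configurations, and asked what happens for two polyhedra and for two balls~\cite[Problem~P6]{BD}. Theorem~\ref{thm:poly} and Proposition~\ref{prop:discs} settle the termination question for these two cases when $A\cap\inte B\ne\emptyset$. We know of no earlier bound on the termination time in terms of $d$ and $\kappa$, even when $B$ is the nonnegative orthant.

Other related results are of a different kind. Linear convergence under~\eqref{eq:S} is known~\cite{BNP,Phan}. Finite identification of active constraints has been proved for DR under nondegeneracy~\cite{LFP}, and for the primal-dual hybrid gradient method on linear programs without it~\cite{LY,PDHGid}. Finite termination can also be obtained from methods designed to overshoot or perturb the constraints~\cite{Goffin,MX,GBH}. We do not claim that DR is faster than such methods. Our point is that it needs no modification.

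From~\cite{Spingarn,BDNP} we borrow two ideas: Slater's condition supplies a linear functional with a fixed sign along the trajectory, and inequalities from different steps can be averaged. Those proofs use that $B$ is a cone near the limit. A general convex set may look different at every scale, and then we can only compare a \emph{late} normal of $B$ with an \emph{early} point of $B$. This comparison bounds a sum of two inner products from above. The first involves vectors in a pointed cone, of which only $O(\kappa^2)$ can be pairwise obtuse. The second involves vectors in $\R^d$, of which only $O(d)$ can be pairwise obtuse. The difficulty is that the relative weight of the two terms can vary without bound along the trajectory.

Section~\ref{sec:EB} records the error bound that we need. Section~\ref{sec:tri} proves a finiteness theorem for inequalities of the type just described. Section~\ref{sec:term} applies it to DR and ADMM. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:final} some closing comments.

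\section{Error bound and linear convergence.}\label{sec:EB}

For a trajectory $z_{k+1}=F(z_k)$ of~\eqref{eq:DR}, put
\[
a_k:=\Pi_A(z_k),\qquad u_k:=z_k-a_k,\qquad b_k:=\Pi_B(a_k-u_k),\qquad v_k:=a_k-u_k-b_k .
\]
Then $u_k$ is normal to $A$ at $a_k$ and $v_k$ is normal to $B$ at $b_k$; that is,
\begin{equation}\label{eq:normal}
\ip{u_k}{x-a_k}\le0\ \text{ for }x\in A,\qquad \ip{v_k}{x-b_k}\le0\ \text{ for }x\in B .
\end{equation}
Moreover,
\begin{equation}\label{eq:step}
z_{k+1}=b_k+u_k=a_k-v_k,\qquad z_k-z_{k+1}=a_k-b_k=u_k+v_k .
\end{equation}
The operator $F$ is $\frac12$-averaged and fixes $C$. Hence~\cite[Lem.~1]{vTPVZ}
\begin{equation}\label{eq:fejer}
\|z_{k+1}-c\|^2+\|z_k-z_{k+1}\|^2\le\|z_k-c\|^2\qquad\text{for all }c\in C .
\end{equation}
In particular, \eqref{eq:S} remains true if $z_0$ is replaced by a later iterate. The next lemma is an explicit form of the linear convergence in~\cite{BNP,Phan}. The passage from the error bound to the rate is as in~\cite[Thm.~2]{vTPVZ}.

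\begin{lemma}[Error bound under Slater's condition]\label{lem:EB}
Assume~\eqref{eq:S}. Then for all $k$,
\begin{equation}\label{eq:slater}
r\|v_k\|\le\ip{v_k}{b_k-s}\qquad\text{and}\qquad\dist(z_k,C)\le3\kappa\|z_k-z_{k+1}\| .
\end{equation}
The iterates converge to some $\bar z\in C$ with $\|z_0-\bar z\|\le2\kappa r$, and
\begin{equation}\label{eq:decay}
\|z_{k+m}-\bar z\|\le2\exp\Big(-\frac{m}{18\kappa^2}\Big)\|z_k-\bar z\|\qquad\text{for all }k,m\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
For $v_k\neq0$, the first inequality is~\eqref{eq:normal} with $x=s+rv_k/\|v_k\|$. Let $\delta:=\|z_k-z_{k+1}\|=\|a_k-b_k\|$. By~\eqref{eq:normal}--\eqref{eq:fejer},
\[
r\|v_k\|\le\ip{v_k}{b_k-s}+\ip{u_k}{a_k-s}=\ip{u_k+v_k}{z_{k+1}-s}\le\delta\kappa r .
\]
So $\|u_k\|\le(1+\kappa)\delta$. The point $c:=(ra_k+\delta s)/(r+\delta)$ lies in $A$. It also lies in $B$: it equals $b_k$ if $\delta=0$, and otherwise it is a convex combination of $b_k$ and $s+r(a_k-b_k)/\delta$. Since $\|a_k-s\|\le\kappa r$, we have $\|a_k-c\|\le\kappa\delta$. Thus $\|z_k-c\|\le(1+2\kappa)\delta\le3\kappa\delta$.

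With~\eqref{eq:fejer}, this gives $\dist(z_{k+1},C)^2\le(1-\frac1{9\kappa^2})\dist(z_k,C)^2$. Also by~\eqref{eq:fejer}, $\|z_l-z_k\|\le2\dist(z_k,C)$ for $l\ge k$. So the iterates converge to some $\bar z\in C$, and
\[
\dist(z_k,C)\le\|z_k-\bar z\|\le2\dist(z_k,C).
\]
The remaining claims follow.
\end{proof}

\section{Triangular systems of inner-product inequalities.}\label{sec:tri}

This section does not refer to the algorithm. It proves the following theorem, which is the core of the paper.

\begin{theorem}[Triangular systems are short]\label{thm:tri}
Let $K\ge2$ and $d,w,N\ge1$ be integers. Let $e,p_0,\dots,p_N\in\R^n$ satisfy
\[
\|e\|\le1,\qquad\ip{p_k}{e}=1,\qquad\|p_k\|\le K,
\]
and let $\xi_0,\dots,\xi_N\in\R^d$. Let $T=(T_{jl})$, with $0\le j\le N-w$ and $0\le l\le N$, be a nonnegative matrix with no zero row, such that $T_{jl}=0$ unless $j<l\le j+w$. Suppose that
\begin{equation}\label{eq:tri}
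\sum_l T_{jl}\big(\ip{p_k}{p_l}-\tfrac18\big)+\ip{\xi_k}{\xi_j}\le0\qquad\text{whenever } j\ge0\text{ and } j+w\le k\le N .
\end{equation}
Then $N=O\big(w\,d\,K^{16}\log^2(dK)\big)$.
\end{theorem}

We first extract a long subsequence on which the second term of~\eqref{eq:tri} is not negligible. We then bound the number of separated approximate left eigenvectors of $T$. Finally, we show that a long subsequence produces many such eigenvectors. The hypotheses of Theorem~\ref{thm:tri} are in force throughout the section, and
\[
\Lambda:=32dK^2,\qquad H:=2K^2 .
\]

\subsection{Preliminaries.}

We use two classical counting facts. The first is the perceptron argument~\cite{Novikoff}. The second is the degree-two linear programming bound for spherical codes~\cite{DGS}.

\begin{lemma}\label{lem:count}
Let $x_1,\dots,x_m$ be vectors.
\begin{enumerate}[label=(\roman*)]
\item If $\ip{x_i}{e}=1$, $\|x_i\|\le K$, and $\ip{x_i}{x_j}\le\frac12$ for $i\ne j$, then $m<H$.
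\item If they are unit vectors in $\R^d$ and $\ip{x_i}{x_j}\le\frac1{2d}$ for $i\ne j$, then $m\le4d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $m^2\le\|\sum_ix_i\|^2\le mK^2+\frac12m(m-1)$. For (ii), the Gram matrix $(t_{ij})$ is positive semidefinite, with trace $m$ and rank at most $d$. So $\sum t_{ij}\ge0$ and $\sum t_{ij}^2\ge m^2/d$. Therefore
\[
\frac{m^2}{2d}\le\sum_{i,j}(t_{ij}+1)\Big(t_{ij}-\frac1{2d}\Big)\le2m,
\]
because the terms with $i\neq j$ are nonpositive.
\end{proof}

For a probability row vector $\pi$ on $\{0,\dots,N\}$, write $p(\pi):=\sum_k\pi_kp_k$ and $\xi(\pi):=\sum_k\pi_k\xi_k$. Note that $\ip{p(\pi)}{e}=1$ and $\|p(\pi)\|\le K$. We call $\pi$ a \emph{distribution} if it is supported in $\{0,\dots,N-w\}$. For a distribution define
\[
Z(\pi):=\|\pi T\|_1>0,\qquad\pi^+:=\frac{\pi T}{Z(\pi)},\qquad x(\pi):=\|\xi(\pi)\|,\qquad y(\pi):=\frac{Z(\pi)}{8\,x(\pi)}\in(0,\infty].
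\]
From now on, subscripts on Greek letters that denote distributions are labels, not coordinates. Write $\pi\prec\sigma$ if $\max\supp\pi+w\le\min\supp\sigma$. This relation is transitive. Averaging~\eqref{eq:tri} gives
\begin{equation}\label{eq:avg}
\ip{\xi(\sigma)}{\xi(\pi)}\le Z(\pi)\big(\tfrac18-\ip{p(\sigma)}{p(\pi^+)}\big)\le2K^2Z(\pi)\qquad\text{if }\pi\prec\sigma .
\end{equation}
Comparing $x(\sigma)$ with $y(\pi)$ tells us which inner product is controlled.

\begin{lemma}\label{lem:two}
\begin{enumerate}[label=(\roman*)]
\item If $\pi\prec\sigma$ and $x(\sigma)\le y(\pi)$, then $\ip{p(\sigma)}{p(\pi^+)}\le\frac14$.
\item If $\sigma_1\prec\dots\prec\sigma_m$ and $x(\sigma_j)\ge\Lambda\,y(\sigma_i)$ for all $i<j$, then $m\le4d$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the left side of~\eqref{eq:avg} is at least $-Z(\pi)/8$. In (ii) we may assume $m\ge2$, and then all $\xi(\sigma_i)$ are nonzero. By~\eqref{eq:avg}, for $i<j$ the cosine of the angle between $\xi(\sigma_i)$ and $\xi(\sigma_j)$ is at most $16K^2y(\sigma_i)/x(\sigma_j)\le\frac1{2d}$. Apply Lemma~\ref{lem:count}(ii).
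\end{proof}

\subsection{Ladders.}

\begin{definition}[Ladder]
A \emph{ladder} is a sequence of distributions $\sigma_1\prec\dots\prec\sigma_Q$ such that $x(\sigma_j)>y(\sigma_i)$ for all $i<j$.
\end{definition}

The next lemma produces long ladders. Its bookkeeping resembles the greedy proof of the Erd\H os--Szekeres theorem on monotone subsequences.

\begin{lemma}[Existence of ladders]\label{lem:sort}
Consider $M\ge1$ lists, each consisting of $H+1$ distributions $\pi_0,\dots,\pi_H$ with $\|\pi_m^+-\pi_{m+1}\|_1\le\frac1{8K^2}$ for $m<H$. Suppose that $\pi\prec\sigma$ whenever $\pi$ belongs to an earlier list than $\sigma$. Then there is a ladder of length at least $M/H^2$ whose members come from distinct lists.
\end{lemma}

\begin{proof}
A \emph{link} is a pair $(\pi_m,\pi_{m+1})$ from one list. Call a sequence of links $(\alpha_1,\beta_1),\dots,(\alpha_\ell,\beta_\ell)$ from strictly increasing lists \emph{admissible} if $x(\beta_j)\le y(\alpha_i)$ for all $i<j$. In that case Lemma~\ref{lem:two}(i) gives
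\[
\ip{p(\beta_j)}{p(\beta_i)}\le\tfrac14+K^2\|\alpha_i^+-\beta_i\|_1\le\tfrac12\qquad\text{for }i<j .
\]
So $\ell<H$ by Lemma~\ref{lem:count}(i).

We process the lists in order and maintain thresholds $\theta_0\ge\theta_1\ge\dots\ge\theta_H$. Initially $\theta_0=\infty$ and the others equal $-1$. The invariant is that whenever $\theta_\ell\ge0$, the processed lists contain an admissible sequence of $\ell$ links with $y(\alpha_i)\ge\theta_\ell$ for all $i$. In particular $\theta_H=-1$ at all times.

Given the next list, define the \emph{level} of a member $\pi$ as the largest $\ell$ with $x(\pi)\le\theta_\ell$. There are $H+1$ members and $H$ possible levels, so the levels cannot decrease strictly along the list. Choose a link $(\alpha,\beta)$ such that the level of $\beta$ is at least the level $\ell$ of $\alpha$. Then $x(\beta)\le\theta_\ell$, so this link extends the admissible sequence attached to $\theta_\ell$. Hence $\ell+1<H$, and the update
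\[
\theta_{\ell+1}\leftarrow\max\big\{\theta_{\ell+1},\,\min\{\theta_\ell,\,y(\alpha)\}\big\}
\]
preserves the invariant and the order of the thresholds. Call the list \emph{fresh of level $\ell$} if $y(\alpha)<\theta_\ell$.

Let $Q\ge1$ be the largest length of a ladder with members from distinct lists, and let $f$ be the number of fresh lists. After a fresh list of level $\ell$ we have $\theta_{\ell+1}\ge y(\alpha)$, and thresholds never decrease. Any $\alpha'$ chosen later with level $\ell$ therefore satisfies $x(\alpha')>y(\alpha)$. So the members $\alpha$ chosen from the fresh lists of one level form a ladder, and $f\le(H-1)Q$.

A list that is not fresh strictly raises $\theta_{\ell+1}$ to $\theta_\ell$, because $\theta_{\ell+1}<x(\alpha)\le\theta_\ell$ before the update. Every nonnegative value of a threshold is either $\infty$ or the value $y(\alpha)$ of a fresh list. So each of $\theta_1,\dots,\theta_{H-1}$ is raised at most $f+1$ times. We conclude that $M\le f+(H-1)(f+1)\le H^2Q$.
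\end{proof}

Along a ladder, the numbers $Z(\sigma_i)$ behave regularly outside a small exceptional set.

\begin{lemma}[Regularity of ladders]\label{lem:regular}
Let $\sigma_1,\dots,\sigma_Q$ be a ladder and write $Z_i:=Z(\sigma_i)$. All but at most $18d$ indices can be declared \emph{regular}, in such a way that
\begin{enumerate}[label=(\roman*)]
\item $x(\sigma_i)^2\ge Z_i/(8\Lambda)$ if $i$ is regular;
\item $Z_j\ge\Lambda^{-3}Z_i$ if $i<j$ are regular;
\item $Z_{i+1}<\Lambda^5Z_i$ if $i$ and $i+1$ are regular.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x_i:=x(\sigma_i)$ and $y_i:=y(\sigma_i)$. For $i\ge2$ let $\tau_i:=\max_{j<i}y_j$. Then $\tau_i$ is nondecreasing and $0<\tau_i<x_i$. Discard $1$, $Q$, and every other index $i$ that satisfies one of
\[
\text{(a) }\ x_i\ge\Lambda\tau_i,\qquad\text{(b) }\ \tau_{i+1}\ge\Lambda y_i,\qquad\text{(c) }\ \tau_{i+1}\ge\Lambda\tau_i .
\]
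If $i<j$ both satisfy (a), or both satisfy (b), then $x_j\ge\Lambda y_i$. If $i<l<j$ all satisfy (c), then $x_j>\tau_{l+1}\ge\Lambda\tau_l\ge\Lambda y_i$. Apply Lemma~\ref{lem:two}(ii), in case (c) to every second index. It follows that at most $2+4d+4d+8d\le18d$ indices are discarded.

Each remaining index satisfies
\[
\tau_i<x_i<\Lambda\tau_i\qquad\text{and}\qquad\tau_i/\Lambda<y_i\le\tau_{i+1}<\Lambda\tau_i .
\]
Since $Z_i=8x_iy_i$ and $y_i<\Lambda x_i$, we obtain (i). We also obtain $8\tau_i^2/\Lambda<Z_i<8\Lambda^2\tau_i^2$. This gives (ii) because $\tau_j\ge\tau_i$, and (iii) because $\tau_{i+1}<\Lambda\tau_i$.
\end{proof}

\subsection{Balanced distributions.}

\begin{definition}[Balanced distribution]
A distribution $\pi$ is \emph{balanced} if $\|\pi^+-\pi\|_1\le\frac1{8K^2}$.
\end{definition}

\begin{lemma}[There are few balanced distributions]\label{lem:few}
If $\pi_1\prec\dots\prec\pi_M$ are balanced, then $M=O(dK^8\log\Lambda)$.
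\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sort} to the constant lists $(\pi_i,\dots,\pi_i)$. We obtain a ladder $\sigma_1,\dots,\sigma_Q$ of balanced distributions with $M\le H^2Q$. By Lemma~\ref{lem:regular}, it suffices to show that it has $O(dK^4\log\Lambda)$ regular indices.

Let $\eta:=1/(16K^2)$. For each integer $t$, the \emph{bucket} with base $\zeta=(1+\eta)^t$ is the set of regular $i$ with $\zeta\le Z_i<(1+\eta)\zeta$. We first prove the following claim.

\smallskip
\emph{A bucket with base $\zeta$ and $m\ge1$ elements yields at least $m/(40K^2)$ convex combinations of its vectors $\xi(\sigma_i)$ that have pairwise negative inner products and squared norms at least $\zeta/(8\Lambda)$.}
\smallskip

If $m\le40K^2$, one element suffices, by Lemma~\ref{lem:regular}(i). So let $m>40K^2$. For $i<j$ in the bucket, \eqref{eq:avg} and balancedness give
\begin{equation}\label{eq:bucket}
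\ip{\xi(\sigma_i)}{\xi(\sigma_j)}\le Z_i\big(\tfrac14-\ip{p(\sigma_i)}{p(\sigma_j)}\big)\le\zeta\big(\tfrac38-\ip{p(\sigma_i)}{p(\sigma_j)}\big).
\end{equation}
The two outer expressions are symmetric in $i$ and $j$.

We now use Maurey's sampling argument. Order the bucket uniformly at random and cut out $\lfloor m/(8K^2)\rfloor$ disjoint blocks of size $8K^2$. Let $\bar p$ be the mean of $p(\sigma_i)$ over the bucket. The mean over a block has expected squared distance at most $K^2/(8K^2)=\frac18$ from $\bar p$. By Markov's inequality, it is within $\frac12$ of $\bar p$ with probability at least $\frac12$. Fix an order for which at least half of the blocks have this property, and call these blocks good.

The means $p',p''$ of two good blocks satisfy
\[
\ip{p'}{p''}=\big\|\tfrac12(p'+p'')\big\|^2-\big\|\tfrac12(p'-p'')\big\|^2\ge1-\tfrac14 .
\]
Average~\eqref{eq:bucket} over the two blocks. The corresponding means $\xi',\xi''$ then satisfy $\ip{\xi'}{\xi''}\le-\frac38\zeta$. In particular, at most one good block has a mean $\xi'$ with $\|\xi'\|^2<\frac38\zeta$. Dropping it leaves at least $\frac{m}{16K^2}-\frac32\ge\frac m{40K^2}$ vectors. This proves the claim.

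Let $P:=\lceil6\log\Lambda/\log(1+\eta)\rceil=O(K^2\log\Lambda)$, and consider the buckets whose exponent $t$ lies in one residue class modulo $P$. Two of them, with bases $\zeta<\zeta'$, satisfy $\zeta'\ge\Lambda^6\zeta$. By Lemma~\ref{lem:regular}(ii), every index of the first is smaller than every index of the second. By~\eqref{eq:avg}, two vectors supplied by the claim, one from each bucket, have inner product at most $4K^2\zeta$. The cosine of their angle is thus at most
\[
4K^2\zeta\cdot\frac{8\Lambda}{\sqrt{\zeta\zeta'}}\le\frac{32K^2}{\Lambda^2}\le\frac1{2d}.
\]
By Lemma~\ref{lem:count}(ii), the whole class yields at most $4d$ vectors. So it contains at most $160dK^2$ indices. Summing over the $P$ classes finishes the proof.
\end{proof}

It remains to find balanced distributions. Put
\[
\mu:=48K^2,\qquad L:=\mu+\lceil2\mu^2\log\Lambda\rceil,\qquad W:=(L+1)w .
\]
For $0\le j\le N-W$, the \emph{run from $j$} is the sequence $\pi_0,\dots,\pi_L$ in which $\pi_0$ is the point mass at $j$ and $\pi_{m+1}=\pi_m^+$. Here $\pi_m$ is supported in $[j+m,\,j+mw]$, so all members are distributions. Call the run \emph{productive} if some convex combination of its members is balanced.

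\begin{lemma}[Growth along unproductive runs]\label{lem:run}
If a run is not productive, then
\begin{enumerate}[label=(\roman*)]
\item $Z(\pi_{m'})\ge\Lambda^{-2}Z(\pi_m)$ for $0\le m\le m'\le L-1$;
\item $Z(\pi_{L-1})\ge\Lambda^9Z(\pi_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $0\le a<b\le L$. Let $\lambda$ be the geometric mean of $Z(\pi_a),\dots,Z(\pi_{b-1})$. Define $t_a:=1$ and $t_{m+1}:=t_mZ(\pi_m)/\lambda$, so that $t_b=1$. Put
\[
S:=\sum_{m=a}^{b-1}t_m,\qquad\sigma:=\frac1S\sum_{m=a}^{b-1}t_m\pi_m .
\]
Then $\sigma T=(\lambda/S)\sum_{m=a+1}^{b}t_m\pi_m$, and hence $\sigma^+-\sigma=(\pi_b-\pi_a)/S$. Since $\sigma$ is not balanced,
\begin{equation}\label{eq:Ssmall}
S<16K^2\le\Lambda .
\end{equation}
In particular $Z(\pi_a)/\lambda=t_{a+1}\le\Lambda$ and $\lambda/Z(\pi_{b-1})=t_{b-1}\le\Lambda$. Taking $a=m$ and $b=m'+1$ proves (i).

Let $\gamma_m:=\log Z(\pi_m)$ and $D:=\max\{\gamma_{m'}-\gamma_m:0\le m\le m'\le L-1\}$. Take $b=a+\mu$. By~\eqref{eq:Ssmall}, the numbers $t_a,\dots,t_{b-1}$ have mean less than $\frac13$. By concavity of the logarithm,
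\[
-\mu>\sum_{m=a}^{b-1}\log t_m=\sum_{j=0}^{\mu-1}\Big(\frac{\mu-1}2-j\Big)\gamma_{a+j}=-\frac12\sum_{0\le i<j<\mu}(\gamma_{a+j}-\gamma_{a+i}).
\]
Sum this over $a=0,\dots,L-\mu$. For fixed $i<j$, the sum of $\gamma_{a+j}-\gamma_{a+i}$ over $a$ telescopes to
\[
\sum_{l=i}^{j-1}(\gamma_{l+L-\mu+1}-\gamma_l)\le(j-i)D .
\]
Since $\sum_{i<j}(j-i)\le\mu^3/6$, we get $2\mu(L-\mu+1)<\mu^3D/6$. Thus $D>24\log\Lambda$. Two applications of (i) give $\gamma_{L-1}-\gamma_0\ge D-4\log\Lambda$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
Let $M:=\lfloor N/(4W)\rfloor$. We may assume $M\ge1$. We build a sequence of runs, the first starting from $0$. Given a run $\pi_0,\dots,\pi_L$, start the next from an index in $\supp\pi_{L-1}$ whose point mass $\pi'$ satisfies
\begin{equation}\label{eq:restart}
Z(\pi')\ge Z(\pi_{L-1}).
\end{equation}
Such an index exists because $Z$ is affine on distributions. Continue as long as the starting index is at most $N-W$. The starting indices increase strictly, by less than $W$ each time. If two runs start at least $W$ apart, then $\pi\prec\sigma$ for all convex combinations $\pi$ of members of the first and $\sigma$ of members of the second.

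For $i=0,\dots,M-1$, select a run that starts in $[4iW,\,4iW+W)$. Selected runs start more than $3W$ apart, so at least one further run lies between any two of them. Apply Lemma~\ref{lem:sort} to the first $H+1$ members of the selected runs, noting that $H\le L-1$. We obtain a ladder $\sigma_1,\dots,\sigma_Q$ with $M\le H^2Q$. By Lemma~\ref{lem:regular}, there are at least $Q-1-36d$ values of $i$ for which both $i$ and $i+1$ are regular.

For such an $i$, consider all runs from that of $\sigma_i$ to that of $\sigma_{i+1}$, inclusive. There are at least three. If none were productive, then Lemma~\ref{lem:run} and~\eqref{eq:restart} would give
\[
Z(\sigma_{i+1})\ge\Lambda^{-2}\cdot\Lambda^9\cdot\Lambda^{-2}\,Z(\sigma_i)=\Lambda^5Z(\sigma_i),
\]
contrary to Lemma~\ref{lem:regular}(iii). So one of them supplies a balanced distribution.

The balanced distributions obtained from values of $i$ of the same parity are ordered by $\prec$. Lemma~\ref{lem:few} therefore gives $Q=O(dK^8\log\Lambda)$. Since $W=O(wK^4\log\Lambda)$,
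\[
N<4W(H^2Q+1)=O\big(w\,d\,K^{16}\log^2\Lambda\big).\qedhere
\]
\end{proof}

\section{Exact termination.}\label{sec:term}

We return to the DR algorithm. We say that it \emph{terminates within $N$ steps} if $z_N\in C$. All later iterates then equal $z_N$. Let
\[
N(d,\kappa):=\big\lceil c_0\,d\,\kappa^{18}\log\kappa\,\log^2(d\kappa)\big\rceil ,
\]
where $c_0$ is a sufficiently large absolute constant.

\subsection{DR with linear equations or inequalities.}

\begin{theorem}[Termination in polynomially many steps]\label{thm:main}
Let $A\subseteq\R^n$ be an affine subspace of codimension $d\ge1$, let $B\subseteq\R^n$ be closed and convex, and assume~\eqref{eq:S}. Then the DR algorithm terminates within $N(d,\kappa)$ steps.
\end{theorem}

\begin{theorem}[Polyhedral constraints]\label{thm:poly}
Let $A=\{x:Gx\le g\}$, where $G$ has nonzero rows and rank $d\ge1$. Let $B$ be closed and convex, and assume~\eqref{eq:S}. Then the DR algorithm terminates. More precisely, let $\varrho\in(0,\infty]$ be the least distance from the limit $\bar z$ to the hyperplane of a constraint that is inactive at $\bar z$. If $\|z_k-\bar z\|<\varrho$, then $z_{k+N(d,\kappa)}=\bar z$.
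\end{theorem}

Both theorems follow from the next proposition.

\begin{proposition}\label{prop:core}
Let $A$ and $B$ be closed and convex, and assume~\eqref{eq:S}. Suppose that all $u_k$ lie in a subspace of dimension $d\ge1$, and that $\ip{u_k}{a_k-\bar z}=0$ for all $k$. Then the DR algorithm terminates within $N(d,\kappa)$ steps.
\end{proposition}

\begin{proof}
Translate so that $\bar z=0$. Then $0\in A\cap B$, so $a_k,u_k,b_k,v_k$ all have norm at most $\|z_k\|$. The norms $\|z_k\|$ are nonincreasing, and by~\eqref{eq:decay} all series below converge absolutely. The hypothesis and~\eqref{eq:normal} give
\begin{equation}\label{eq:polar}
\ip{u_k}{x}\le0\qquad\text{for all }k\text{ and all }x\in A .
\end{equation}
By Lemma~\ref{lem:EB}, we have $\|z_k\|\le r/2$ after $\lceil18\kappa^2\log(8\kappa)\rceil$ steps. Discard these steps and renumber.

\emph{A positive functional.} Let $e:=-s/(\kappa r)$ and $K:=\lceil2\kappa\rceil$. By~\eqref{eq:fejer}, $\|e\|\le1$. Since $\|b_k\|\le r/2$, the first inequality in~\eqref{eq:slater} yields $\frac r2\|v_k\|\le-\ip{v_k}{s}$. Thus $\|v_k\|\le K\ip{v_k}{e}$.

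By~\eqref{eq:step},
\begin{equation}\label{eq:vb}
v_k=a_k-a_{k+1}-u_{k+1},\qquad b_k=a_{k+1}+u_{k+1}-u_k .
\end{equation}
Define
\[
U_k:=\sum_{i>k}u_i,\qquad V_k:=\sum_{i\ge k}v_i=a_k-U_k,\qquad h_k:=\ip{a_k}{e}.
\]
Apply~\eqref{eq:polar} with $x=s$ and with $x=a_k$. We get $\ip{U_k}{e}\ge0$ and $\ip{U_k}{a_k}\le0$. Hence $\ip{V_k}{e}\le h_k$, and
\begin{equation}\label{eq:h}
\|a_k\|\le\|V_k\|\le\sum_{i\ge k}\|v_i\|\le Kh_k,\qquad\|z_{k+1}\|=\|a_k-v_k\|\le2Kh_k .
\end{equation}

\emph{Late normals against early points.} Choose an integer $w\ge3$ with $w=O(\kappa^2\log\kappa)$ and
\[
4K^2w^2\sum_{m\ge w}\exp\Big(-\frac{m-3}{18\kappa^2}\Big)\le\frac18 .
\]
By~\eqref{eq:h}, $\|z_{j+3}\|\le2Kh_{j+2}$. Together with~\eqref{eq:decay}, this gives
\begin{equation}\label{eq:tail}
Kw^2\sum_{m\ge w}\|z_{j+m}\|\le\tfrac18h_{j+2}\qquad\text{for all }j\ge0 .
\end{equation}
Let $q_j:=\sum_{m=1}^{w-1}m\,a_{j+m+1}$. Summation by parts in~\eqref{eq:vb} gives
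\begin{equation}\label{eq:parts}
\sum_{m=1}^{w-1}m\,b_{j+m}=q_j-U_j+E_j,\qquad\text{where }E_j:=(w-1)u_{j+w}+\sum_{m\ge w}u_{j+m}.
\end{equation}
The weights $m$ are chosen so that the same vector $U_j$ appears here and in $V_j$.

Let $k\ge j+w$. For all $l\ge k$ and all $i$, \eqref{eq:normal} gives $\ip{v_l}{b_i}\le\ip{v_l}{b_l}\le\|v_l\|\,\|z_{j+w}\|$. Summing over $l\ge k$, we obtain $\ip{V_k}{b_i}\le Kh_k\|z_{j+w}\|$. So by~\eqref{eq:parts}, \eqref{eq:h} and~\eqref{eq:tail},
\[
\ip{a_k-U_k}{q_j-U_j}\le Kh_k\Big(\frac{w(w-1)}2\|z_{j+w}\|+\|E_j\|\Big)\le Kh_kw^2\sum_{m\ge w}\|z_{j+m}\|\le\tfrac18h_kh_{j+2}.
\]
The cross terms $-\ip{a_k}{U_j}$ and $-\ip{U_k}{q_j}$ are nonnegative by~\eqref{eq:polar}. Also $h_{j+2}\le\ip{q_j}{e}$, since all $h_l$ are nonnegative. Therefore
\begin{equation}\label{eq:key}
\ip{a_k}{q_j}-\tfrac18h_k\ip{q_j}{e}+\ip{U_k}{U_j}\le0\qquad\text{whenever }k\ge j+w .
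\end{equation}

\emph{Conclusion.} Suppose that $z_{N+1}\ne0$ for some $N\ge w$. By~\eqref{eq:h}, $h_0,\dots,h_N$ are positive. Set
\[
p_k:=\frac{a_k}{h_k},\qquad\xi_k:=\frac{U_k}{h_k},\qquad
T_{jl}:=\begin{cases}(l-j-1)\,h_l/h_j&\text{if }j+2\le l\le j+w,\\ 0&\text{otherwise.}\end{cases}
\]
Then $\ip{p_k}{e}=1$, $\|p_k\|\le K$, and the $\xi_k$ lie in a subspace of dimension $d$. Moreover $q_j/h_j=\sum_lT_{jl}p_l$ for $j\le N-w$. Dividing~\eqref{eq:key} by $h_kh_j$ gives~\eqref{eq:tri}. By Theorem~\ref{thm:tri},
\[
N=O\big(w\,d\,K^{16}\log^2(dK)\big)=O\big(d\,\kappa^{18}\log\kappa\,\log^2(d\kappa)\big).
\]
This bound also absorbs $w$ and the discarded steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $u_k$ is orthogonal to $A-A$, a subspace of codimension $d$ that contains $a_k-\bar z$. Apply Proposition~\ref{prop:core}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
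By Lemma~\ref{lem:EB}, there is a $k$ with $\|z_k-\bar z\|<\varrho$. For any such $k$ and all $l\ge k$ we have $\|a_l-\bar z\|<\varrho$. So every constraint that is active at $a_l$ is active at $\bar z$. The vector $u_l$ is a nonnegative combination of the normals of these constraints. Hence it lies in the row space of $G$, and $\ip{u_l}{a_l-\bar z}=0$. Apply Proposition~\ref{prop:core} to the trajectory that starts at $z_k$.
\end{proof}

\subsection{ADMM for conic and multi-set problems.}

Let $A$ be affine. Exchanging the two sets gives the operator $F'=\frac12(I+\refop_A\refop_B)$. The map $\refop_A$ is an affine isometric involution that fixes $A$ pointwise, and $\refop_AF=F'\refop_A$; see~\cite{BM}. Theorem~\ref{thm:main} therefore holds for $F'$ as well. In particular it holds for the ADMM iteration
\[
x_{k+1}=\Pi_A(y_k-\lambda_k),\qquad y_{k+1}=\Pi_B(x_{k+1}+\lambda_k),\qquad\lambda_{k+1}=\lambda_k+x_{k+1}-y_{k+1},
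\]
because $z_k:=x_{k+1}+\lambda_k$ satisfies $z_{k+1}=F'(z_k)$.

\begin{corollary}[Semidefinite feasibility]\label{cor:sdp}
Let $A$ be the set of symmetric matrices that satisfy $d\ge1$ independent linear equations, and let $B$ be the positive semidefinite cone. Suppose that $A$ contains a positive definite matrix $S$. Then the DR algorithm, started at $0$ and run in either order, terminates within $N(d,\kappa)$ steps, where $\kappa=\max\{2,\|S\|_F/\lambda_{\min}(S)\}$.
\end{corollary}

\begin{proof}
The Frobenius ball of radius $\lambda_{\min}(S)$ about $S$ lies in $B$.
\end{proof}

The next corollary extends Spingarn's theorem from half-spaces to arbitrary convex sets, with a bound on the number of steps.

\begin{corollary}[Finitely many convex sets]\label{cor:many}
Let $C_1,\dots,C_m\subseteq\R^n$, $m\ge2$, be closed convex sets that all contain the ball of radius $r$ about $s$. Let $A=\{(x,\dots,x):x\in\R^n\}$ and $B=C_1\times\dots\times C_m$. Then the DR algorithm, started at $(x_0,\dots,x_0)$, terminates within $N((m-1)n,\kappa)$ steps, where $\kappa=\max\{2,\sqrt m\,\|x_0-s\|/r\}$.
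\end{corollary}

\begin{proof}
The subspace $A$ has codimension $(m-1)n$, and $B$ contains the ball of radius $r$ about $(s,\dots,s)$.
\end{proof}

\section{Lower bounds.}\label{sec:lower}

\subsection{An affine subspace and a polyhedron.}

The upper bound uses two counts, $O(\kappa^2)$ and $O(d)$, from Lemma~\ref{lem:count}. We now show that a trajectory can be as long as their product.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge4$ and $\kappa\ge2$. There are a subspace $A$ of codimension $d$ in a Euclidean space, a polyhedron $B$, and a starting point satisfying~\eqref{eq:S}, such that none of $z_k$, $a_k$, $b_k$ lies in $C$ for
\[
0\le k<\lfloor d/4\rfloor\,\lfloor\kappa^2/2\rfloor .
\]
\end{theorem}

\begin{proof}
Let $g:=\lfloor d/4\rfloor$, $\ell:=\lfloor\kappa^2/2\rfloor\ge2$ and $N:=g\ell$. An index $k<N$ belongs to the \emph{group} $i(k):=\lfloor k/\ell\rfloor$, and we set $i(N):=g-1$. We work in $\R^\ell\oplus\R^d$, and $A$ is the first summand. We prescribe the trajectory and then define $B$ to fit it.

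\emph{Directions in $A$.} Let $e\in A$ be a unit vector. In its orthogonal complement in $A$, take the vertices $y_0,\dots,y_{\ell-1}$ of a centered regular simplex, scaled to have pairwise inner products $-2$. Put $p_k:=e+y_{k\bmod\ell}$. Then $\ip{p_k}{e}=1$ and $\|p_k\|^2=2\ell-1$. Also $\ip{p_k}{p_j}=-1$ if $k\not\equiv j\pmod\ell$.

\emph{Directions in $A^\perp$.} Write $\R^{2g}$ as an orthogonal sum of $g$ planes, one for each group. Let $\omega_k$ be the unit vector at angle $k\pi/3$ in the plane of group $i(k)$. Choose $s_0,\dots,s_{g-1}\in\R^g$ with pairwise inner products $-1$. For $1\le i<g$, let $f_{i\ell-1}=f_{i\ell}$ be the $i$th unit vector of $\R^g$, and let all other $f_k$ be zero. Put
\[
x_k:=(\omega_k,\ \gamma s_{i(k)},\ 2\gamma f_k)\in\R^{4g}\subseteq\R^d,\qquad k=0,\dots,N .
\]
For indices in different groups, $\ip{x_k}{x_j}$ equals $3\gamma^2$ if $|k-j|=1$, and $-\gamma^2$ otherwise. Within a group it tends to $\cos((k-j)\pi/3)$ as $\gamma\to0$. So we can fix $\gamma>0$ such that, whenever the indices are in range,
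\begin{equation}\label{eq:signs}
\ip{x_{k+1}}{x_k}>0,\qquad\ip{x_{k+1}}{x_{k-1}}<0,\qquad\ip{x_{k+1}}{x_j}<0\ \text{ if }i(j)<i(k).
\end{equation}

\emph{Magnitudes.} Let $\theta>0$ be small. Asymptotic notation in this proof refers to $\theta\to0$ with everything else fixed. For $k<N$ put $\nu_k:=(g-i(k))\ell+(k\bmod\ell)\ge2$. For $j<k$ we have $\nu_k-\nu_j=k-j$ within a group, and $\nu_k-\nu_j\le-1$ across groups. Define
\[
m_0:=\theta,\qquad m_{k+1}:=\theta^{\nu_k}m_k,\qquad a_k:=m_kp_k,\qquad u_k:=\theta^{-3/4}m_kx_k .
\]
Let $z_k:=a_k+u_k$, and define $v_k$ and $b_k$ for $k<N$ by~\eqref{eq:vb}. For $j,k<N$,
\begin{equation}\label{eq:vbip}
\ip{v_k}{b_j}=m_km_{j+1}\big(\ip{p_k}{p_{j+1}}+o(1)\big)+\theta^{-3/2}m_{k+1}m_j\big(\ip{x_{k+1}}{x_j}+o(1)\big).
\end{equation}
The ratio of the second coefficient to the first is $\theta^{\nu_k-\nu_j-3/2}$. For small $\theta$ there are four cases.
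\begin{itemize}
\item If $j=k$, the second term dominates. By~\eqref{eq:signs}, $\ip{v_k}{b_k}$ is positive and of exact order $\theta^{-3/2}m_km_{k+1}$.
\item If $j>k$, both coefficients are $o(\theta^{-3/2}m_km_{k+1})$.
\item If $j\le k-2$ and $i(j)=i(k)$, the first term dominates, and it is negative.
\item If $j=k-1$ or $i(j)<i(k)$, the second term dominates, and it is negative by~\eqref{eq:signs}.
\end{itemize}
Hence $\ip{v_k}{b_j}\le\ip{v_k}{b_k}$ for all $j,k<N$.

\emph{The polyhedron.} Let
\[
B:=\{x:\ip{v_k}{x}\le\ip{v_k}{b_k}\text{ for all }k<N\}.
\]
Then $b_k\in B$, and $v_k$ is normal to $B$ at $b_k$. Since $a_k-u_k=b_k+v_k$, we get $\Pi_B(\refop_Az_k)=b_k$. Thus $F(z_k)=b_k+u_k=z_{k+1}$ for $k<N$.

Next we check~\eqref{eq:S} with $s:=-e$. Fix $r$ with $1/\kappa<r<1/\sqrt{2\ell-1}$. Since $v_k/m_k\to p_k$, for small $\theta$ we have
\[
\ip{v_k}{s}+r\|v_k\|<0<\ip{v_k}{b_k}.
\]
So $B$ contains the ball of radius $r$ about $s$. Also $\|z_0-s\|\to1<\kappa r$.

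Finally, let $k<N$. Neither $z_k$ nor $b_k$ lies in $A$, because $u_k\ne0$ and $u_{k+1}\ne u_k$. Moreover $\ip{v_k}{a_k}/m_k^2\to2\ell-1$, whereas $\ip{v_k}{b_k}/m_k^2=O(\theta^{\nu_k-3/2})\to0$. So $a_k\notin B$.
\end{proof}

\subsection{Two discs.}

The set $B$ in Theorems~\ref{thm:main} and~\ref{thm:poly} is arbitrary, but some assumption on $A$ is needed.

\begin{proposition}[No termination for two discs]\label{prop:discs}
Let $A$ and $B$ be the closed unit discs in $\R^2$ centered at $(0,-1)$ and $(-1,0)$. Their interiors intersect, but the DR algorithm has a trajectory that never enters $C$.
\end{proposition}

\begin{proof}
The centers are at distance $\sqrt2<2$, so the interiors intersect. For small $\varepsilon>0$, consider the sector
\[
\Sigma:=\{(x,y):0<y\le\varepsilon,\ \tfrac34\le x/y\le\tfrac43\},
\]
which is disjoint from $A$. For $z=(x,y)\in\Sigma$ we have, with errors $O(y^3)$,
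\[
\Pi_Az\approx(x-xy,\,-\tfrac12x^2),\qquad\refop_Az\approx(x-2xy,\,-y-x^2).
\]
The last point has a positive first coordinate, so it lies outside $B$. Its projection onto $B$ is $(-\frac12y^2,\,-y-x^2+xy)+O(y^3)$. With $t:=x/y$, it follows that
\[
F(z)=y^2\big(t-\tfrac12,\ t-\tfrac12t^2\big)+O(y^3).
\]
For small $\varepsilon$, the second coordinate of $F(z)$ therefore lies in $(0,\varepsilon]$. The ratio of the two coordinates is $\frac8{15}+O(y)<\frac34$ when $t=\frac34$, and $\frac{15}8+O(y)>\frac43$ when $t=\frac43$.

Suppose that a path in $\Sigma$ joins the side $t=\frac34$ to the side $t=\frac43$. By the intermediate value theorem, its image under $F$ contains a subpath in $\Sigma$ with the same property. Repeating this gives nested compact parameter intervals. A common point of these intervals gives a trajectory that stays in $\Sigma$ forever.
\end{proof}

\begin{remark}[The neighborhood in Theorem~\ref{thm:poly} is needed]
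Take such a trajectory and any $N$. Replace $A$ by the intersection of its supporting half-planes at $a_0,\dots,a_N$, and $B$ by the intersection of those at $b_0,\dots,b_N$. The iterates $z_0,\dots,z_{N+1}$ do not change, and \eqref{eq:S} still holds with the same $\kappa$. By~\eqref{eq:slater} for the discs, $z_{N+1}\ne z_N$. So for two polyhedra in the plane, the total termination time is not bounded by any function of $\kappa$.
\end{remark}

\section{Final Remarks.}\label{sec:final}

For a strictly feasible convex system with $d$ linear equations, the quantity $\kappa$ that controls the error bound also controls, together with $d$, the time to reach an exact solution. In our proof the error bound serves only to separate early iterates from late ones. Termination then follows from a count of directions. The ambient dimension plays no role, and the proof of Theorem~\ref{thm:main} applies unchanged to a closed affine subspace of finite codimension in a real Hilbert space.

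We have not determined the exact exponent of $\kappa$. Several steps in Section~\ref{sec:tri} favor simplicity over sharpness, and we expect the true exponent to be much closer to $2$ than to $18$. We also do not know whether the logarithmic factors in $d$ can be removed, or whether the lower bound of Theorem~\ref{thm:lower} can be attained with a single semidefinite cone under the same value of $\kappa$.

\begin{thebibliography}{99}

\bibitem{vTPVZ} K. van Treek, J. F. Pe\~na, J. C. Vera, and L. F. Zuluaga. Linear convergence and error bounds for optimization without strong convexity. arXiv:2510.27540, 2025.

\bibitem{LM} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16: 964--979, 1979.

\bibitem{Spingarn} J. E. Spingarn. A primal-dual projection method for solving systems of linear inequalities. \emph{Linear Algebra Appl.}, 65: 45--62, 1985.

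\bibitem{BDNP} H. H. Bauschke, M. N. Dao, D. Noll, and H. M. Phan. On Slater's condition and finite convergence of the Douglas--Rachford algorithm for solving convex feasibility problems in Euclidean spaces. \emph{J. Global Optim.}, 65: 329--349, 2016.

\bibitem{BD} H. H. Bauschke and M. N. Dao. On the finite convergence of the Douglas--Rachford algorithm for solving (not necessarily convex) feasibility problems in Euclidean spaces. \emph{SIAM J. Optim.}, 27: 507--537, 2017. Problem numbering as in arXiv:1604.04657.

\bibitem{BNP} H. H. Bauschke, D. Noll, and H. M. Phan. Linear and strong convergence of algorithms involving averaged nonexpansive operators. \emph{J. Math. Anal. Appl.}, 421: 1--20, 2015.

\bibitem{Phan} H. M. Phan. Linear convergence of the Douglas--Rachford method for two closed sets. \emph{Optimization}, 65: 369--385, 2016.

\bibitem{LFP} J. Liang, J. Fadili, and G. Peyr\'e. Local convergence properties of Douglas--Rachford and ADMM. arXiv:1606.02116, 2016.

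\bibitem{LY} H. Lu and J. Yang. On the geometry and refined rate of primal-dual hybrid gradient for linear programming. arXiv:2307.03664, 2023.

\bibitem{PDHGid} On finite identification in PDHG for linear programming. Preprint, arXiv:2612.41255.

\bibitem{Goffin} J.-L. Goffin. The relaxation method for solving systems of linear inequalities. \emph{Math. Oper. Res.}, 5: 388--414, 1980.

\bibitem{MX} S. Matsushita and L. Xu. On the finite termination of the Douglas--Rachford method for the convex feasibility problem. \emph{Optimization}, 65: 2037--2047, 2016.

\bibitem{GBH} V. Guigues, R. Behling, and A. Henarejos. Relaxed centralized circumcentered-reflection methods for convex feasibility: convergence and finite termination. arXiv:2610.13713, 2026.

\bibitem{Novikoff} A. B. J. Novikoff. On convergence proofs on perceptrons. \emph{Proc. Sympos. Math. Theory of Automata}, 12: 615--622, 1962.

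\bibitem{DGS} P. Delsarte, J. M. Goethals, and J. J. Seidel. Spherical codes and designs. \emph{Geom. Dedicata}, 6: 363--388, 1977.

\bibitem{BM} H. H. Bauschke and W. M. Moursi. On the order of the operators in the Douglas--Rachford algorithm. \emph{Optim. Lett.}, 10: 447--455, 2016.

\end{thebibliography}

\end{document}
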